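# Local FDR Membership Inference on Arbitrary Designs: Worst-Case Error Rates and the Role of Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Lee and Ahn attack ridge regression by ranking $N$ candidate records by their local false discovery rates (FDR). Their guarantee rests on a conditional sufficiency assumption motivated by orthogonal designs. We ask how large the FDR of their two oracle procedures can become when the design, the signal and the penalty are arbitrary, and we determine the answer exactly. Let $q$ be the target level and $\pi_0>q$ the probability of non-membership. When a positive fraction of the candidates is discovered, the worst limiting FDR is $q$ for the sample-level procedure and $q/\pi_0$ for the dataset-level procedure. Without this restriction it is $1$ for both, even on nearly orthogonal designs. The upper bounds follow from a finite-sample inequality whose constant depends only on $\pi_0$. We also repair the dataset-level procedure, and we prove a guarantee for an attack that needs no knowledge of the other candidates' membership.

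## 1 Introduction

A membership inference attack that examines many candidates should be judged by the proportion of false claims in the list it produces. Hong, Lee and Ahn [9] develop this view for ridge regression. Membership shrinks a residual by a factor determined by its leverage, and Bayes' rule turns this into a local FDR for each candidate. Their *sample-level* procedure thresholds these scores. Their *dataset-level* procedure sorts them and thresholds the running average.

Each score is calibrated over repeated training runs, whereas the false discovery proportion is computed across candidates within one run. To pass from one to the other, [9] assumes that the other candidates' statistics carry no further information about a given candidate. For the sample-level procedure with linearly many discoveries, they also give a mixing condition, which they verify for block-orthogonal designs. Guarantees under general dependence are left open.

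We ask the extremal question: **over all ridge regression problems, how large can the FDR of these two attacks be?**

There are two reasons to expect a poor answer. First, ridge residuals can be almost perfectly correlated. Take $x_1=Le_1$ and $x_i=L(ae_1+e_i)$ for $i\ge2$. If the first record is a member and $L\to\infty$, any two of the other residuals have correlation tending to $a^2/(1+a^2)$.

Second, the hypotheses interfere, because each score depends on the membership of all other candidates. Interference can defeat calibration. With fair independent membership bits, declare $i$ a member whenever the other bits have odd parity. Each claim is correct with probability $1/2$, yet in any one run the claims are all correct or all wrong.

Ridge regression limits both effects. The worst limiting FDR is as follows.

| Procedure | Linearly many discoveries | No restriction |
|---|---|---|
| Sample-level | $q$ | $1$ |
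| Dataset-level | $q/\pi_0$ | $1$ |

**Contributions.**

- We prove the upper bounds in the first column in finite samples, with an excess of $O(N^{3/4}\log^{5/4}N)$ false discoveries. Nothing is assumed about dimension, collinearity, signal strength or penalty. A change of tie-breaking restores the level $q$ for the dataset-level procedure.
- For an attack computed from a reference distribution, we prove asymptotic FDR control under every covariate law, provided that $\lambda\|\beta\|^2=o(N\sigma^2)$ and the power does not vanish.
- We construct ridge problems showing that all four entries of the table are sharp.

The appendix contains the proofs.

### 1.1 Related work

**Membership inference.** The closest work is [9], whose model and procedures we use. Tan et al. [17] and Dorseuil et al. [5] study attacks on a single target in Gaussian linear models. One-run privacy audits [14] also use independent membership bits, but a guess there cannot use all the other true bits, as the oracle scores of [9] do. Keinan et al. [10] identify interference as an obstacle to such audits.

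**Multiple testing under dependence.** The running-average rule is due to Sun and Cai [16]. Asymptotic guarantees for marginal scores typically require weak or short-range dependence [15, 18], which fails in the example above. Heller and Rosset [8] work instead with the joint posterior. Lei [12] studies the worst case of the Benjamini–Hochberg procedure under Gaussian dependence. In our problem, the truth of one hypothesis also changes the null and alternative laws of the others.

**Techniques.** Second-moment analysis of leave-one-out sums goes back to Rogers and Wagner [13], and our maximal inequality uses Rademacher–Menshov chaining. One of our constructions makes a ridge fit carry out the bisection attack on Bernoulli sampling of Ben-Eliezer and Yogev [1]. The other combines the tribes function [2] with the idea, from the hat puzzle [6], of concentrating one kind of outcome on a rare event.

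## 2 Setup and performance criteria

### 2.1 Local FDR attacks on ridge regression

Let $N\ge2$, and let $X\in\mathbb R^{N\times p}$ have nonzero rows $x_i^\top$. The design is fixed except in Section 3.2; for random designs, condition on $X$. The responses are $Y=X\beta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I)$. The bits $M_i$ are i.i.d. Bernoulli$(\pi_1)$ and independent of $\varepsilon$, where $\pi_1=1-\pi_0\in(0,1)$. The ridge estimator $\widehat\beta$, with penalty $\lambda>0$, is fitted on $S=\{i:M_i=1\}$. The residuals are $r_i=y_i-x_i^\top\widehat\beta$.

Put $K=XX^\top$. For $A\subseteq[N]$, let $P^A=(I+K_{AA}/\lambda)^{-1}$, padded with zeros. On $A$, this is the identity minus the hat matrix. With $A=S\cup\{i\}$, define
$$\delta_i=1-h_i=P^A_{ii},\qquad d_i=\|P^Ae_i\|^2,\qquad \mu_i=(P^AX\beta)_i .$$
Thus $h_i$ is the leverage. None of these quantities depends on $M_i$.

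The leave-one-out identity [4] gives $r_i=\delta_i^{M_i-1}(P^AY)_i$. Given the other bits, $r_i$ therefore has density
$$f_{i0}=\mathcal N(\mu_i/\delta_i,\ \sigma^2d_i/\delta_i^2)\ \text{ if }M_i=0,\qquad f_{i1}=\mathcal N(\mu_i,\ \sigma^2d_i)\ \text{ if }M_i=1 .$$
The oracle local FDR of [9] is
$$\ell_i=\frac{\pi_0}{\pi_0+\pi_1e^{W_i}},\qquad W_i=\log\frac{f_{i1}(r_i)}{f_{i0}(r_i)} .$$

**Definition 1** (The procedures of [9]). Fix $q\in(0,\pi_0)$. The *sample-level* procedure declares $\mathcal R=\{i:\ell_i\le q\}$ to be members. The *dataset-level* procedure sorts the scores increasingly and takes for $\mathcal R$ the longest initial segment with average at most $q$.

### 2.2 Performance criteria

**Definition 2** (FDR and calibration error). Let $R=|\mathcal R|$, and let $V$ count the non-members in $\mathcal R$. Set
$$\mathrm{FDR}=\mathbb E\frac{V}{\max\{R,1\}},\qquad \Delta=V-\sum_{i\in\mathcal R}\ell_i .$$
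A sequence of problems with $N\to\infty$ has *linearly many discoveries* if $\mathbb P(R\ge cN)\to1$ for some $c>0$.

Both procedures satisfy $V\le qR+\Delta$. For random variables, $\|\cdot\|_2$ denotes the $L^2$ norm.

## 3 FDR control without conditional sufficiency

### 3.1 A guarantee for every design

Write $\Xi_N=N^{3/4}(\log N)^{5/4}$.

**Proposition 3.** *There is a constant $C$, depending only on $\pi_0$, such that the following hold for all $X,\beta,\lambda,\sigma$ and $q$.*

*(a) The sample-level procedure satisfies $\|\Delta\|_2\le C\Xi_N$.*

*(b) The dataset-level procedure satisfies $\|(V-qR/\pi_0)_+\|_2\le C\Xi_N$.*

*(c) The dataset-level procedure satisfies $\|\Delta\|_2\le C\Xi_N$ if $\min_i\|x_i\|^2\ge e^{-N}(\lambda+\|X\|_{\rm op}^2)$. The same bound holds for every design if the candidates with $|W_i|<e^{-3N}$ are ordered among themselves by index.*

The condition in (c) does not involve the small singular values of $X$. Dividing by $R$ gives the FDR guarantee.

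**Corollary 4.** *For every $r>0$,*
$$\mathrm{FDR}\le q'+C\Xi_N/r+\mathbb P(0<R<r),$$
*where $q'=q$ in cases (a) and (c), and $q'=q/\pi_0$ in case (b).*

The proof rests on two observations. The first is that strong dependence among many residuals requires leverage near one, and at such leverage the test almost never errs. Once a pair is weighted by $\sqrt{\delta_i\delta_j}$, the total dependence over all pairs is $O(N^{3/2})$ in expectation, for every design.

The second is that interference enters the variance only through a product: the effect of $M_j$ on test $i$ times the effect of $M_i$ on test $j$. One factor can be large when the signal is large. The candidate with the larger standardized bias, however, is affected very little by the other. This removes all dependence on $\beta$.

The proof uses only $K$ and the mean vector of $Y$, which may be arbitrary. Proposition 3 therefore also covers kernel ridge regression, for which [9] reports experiments but no guarantee.

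### 3.2 An attack based on a reference distribution

The oracle score uses the other candidates' membership. The implementation in [9] replaces this information by an average over reference datasets. We analyze a population version of that idea, in which the densities are averaged before Bayes' rule is applied.

Let $x_1,\dots,x_N$ be independent with arbitrary laws, and independent of $(M,\varepsilon)$. This includes both i.i.d. and fixed designs. Set $\bar f_{ia}(r)=\mathbb E[f_{ia}(r)\mid x_i]$ for $a=0,1$. Then
$$\bar\ell_i(r_i)=\frac{\pi_0\bar f_{i0}(r_i)}{\pi_0\bar f_{i0}(r_i)+\pi_1\bar f_{i1}(r_i)}=\mathbb P(M_i=0\mid x_i,r_i).$$
This score requires the population law, $\lambda$ and $\pi_0$, but no membership bits.

**Proposition 5.** *Take $\mathcal R=\{i:\bar\ell_i(r_i)\le q\}$, and let $T=R-V$ count the true discoveries. If $\mathbb ET>0$, then*
$$\mathrm{FDR}\le q+C\,\frac{N}{\mathbb ET}\left[N^{-1/8}+\Big(\frac{\lambda\|\beta\|^2}{N\sigma^2}\Big)^{1/4}\right],$$
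*where $C$ depends only on $\pi_0$ and $q$.*

Here the proof does not show that $V$ concentrates. It shows that $T$ does, and then uses the concavity of $V/(V+T)$ in $V$.

## 4 Worst-case FDR level

### 4.1 Linearly many discoveries

The factor $1/\pi_0$ in Proposition 3(b) cannot be removed.

**Proposition 6.** *For every $0<q<\pi_0<1$, there is a sequence of ridge problems on which the dataset-level procedure makes linearly many discoveries and $V/R\to q/\pi_0$ in probability.*

One block of candidates is identified perfectly, which leaves the procedure room to make errors. In a second block, every score is close to $\pi_0$. The tiny deviations from $\pi_0$ encode a bisection search that separates members from non-members. Sorting detects these deviations, and every additional candidate selected is a non-member.

### 4.2 Few discoveries

A lower bound on the number of discoveries is also necessary.

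**Proposition 7.** *For every $0<q<\pi_0<1$, there is a sequence of ridge problems on which both procedures have $\mathrm{FDR}\to1$. The rows have equal norms, $K$ has condition number $2$, and the largest absolute cosine between two rows tends to zero.*

Thus near orthogonality does not suffice even for approximate FDR control.

**Corollary 8.** *The suprema of $\limsup\mathrm{FDR}$ over sequences of ridge problems are those in the table of Section 1.*

## 5 Discussion

When discoveries are plentiful, the sample-level procedure needs no condition on the design. The dataset-level procedure needs only to avoid sorting negligible differences. This offers an explanation for the FDR control that [9] observes on strongly collinear data.

Some questions remain. We have not shown that the exponent $3/4$ is optimal; independent scores give fluctuations of order $\sqrt N$. Our constants depend on $\pi_0$, so the limit of very rare members is not covered. The design in Proposition 6 has extremely unequal row norms, and Proposition 3(c) shows that extreme scaling is unavoidable. Finally, Proposition 5 treats the population law as known, and is informative only when $\lambda\|\beta\|^2$ is small relative to $N\sigma^2$.

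## A Proofs

By rescaling, take $\lambda=\sigma=1$. Write $\bar Y=X\beta$. For measures, $\|\cdot\|$ is the total variation norm. Let $Z\sim\mathcal N(0,1)$. We use three published inequalities.

- **Gebelein [7].** If $(t,t')$ is bivariate normal with correlation $\gamma$, then $|\mathrm{Cov}(F(t),F'(t'))|\le|\gamma|\,\mathrm{sd}(F(t))\,\mathrm{sd}(F'(t'))$ for square-integrable $F,F'$.
- **Carbery–Wright [3].** If $Q$ is a quadratic polynomial and $s=\mathrm{sd}(Q(Z))$, then $\mathbb P(Q(Z)\in J)\le C\sqrt{|J|/s}$ for every interval $J$.
- **Kosov [11, Theorem 3.5].** If $Q'$ is another quadratic, the laws of $Q(Z)$ and $Q'(Z)$ are within total variation distance $C(\|Q(Z)-Q'(Z)\|_2/s)^{1/2}$.

For $i\in A$, define $\delta_i,h_i,d_i$ from $P^A$ as in Section 2, and put
$$v_i=P^Ae_i/\sqrt{d_i},\qquad \theta_i=v_i^\top\bar Y,\qquad t_i=v_i^\top\varepsilon .$$
Unless another set is specified, $A=S\cup\{i\}$. Given $M$, each $t_i$ is standard normal. The relations $0\preceq P^A\preceq I$ and $K_{AA}/(1+\|K\|_{\rm op})\preceq I-(I+K_{AA})^{-1}\preceq K_{AA}$ give
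$$\delta_i^2\le d_i\le\delta_i,\qquad \frac{K_{ii}}{1+\|K\|_{\rm op}}\le h_i\le K_{ii}. \tag{1}$$
In particular, $0<\delta_i<1$. Block inversion gives
$$P^{A\setminus j}=P^A-P^Ae_je_j^\top P^A/P^A_{jj}. \tag{2}$$
Dropping the index and writing $m=h\theta$, we have
$$W=\begin{cases}-\log\delta-\tfrac12t^2+\tfrac12(\delta t-m)^2&\text{for a member},\\[2pt] -\log\delta+\tfrac12t^2-(t+m)^2/(2\delta^2)&\text{for a non-member}.\end{cases} \tag{3}$$

For $i\ne j$, the vectors $v_i$ and $v_j$ are linearly independent. If both candidates are members, these vectors are proportional to distinct columns of an invertible matrix. If $i$ is a non-member, only $v_i$ has a nonzero $i$th coordinate. Hence the scores have no ties, almost surely.

### A.1 Proof of Proposition 3

We first study one test, then a pair of tests, and then their sum.

For parameters $(\delta,\theta)$, with densities $f_0,f_1$ and $W=\log(f_1/f_0)$, define a measure on $\mathbb R$ by
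$$\nu_{\delta,\theta}(J)=\int_{\{W\in J\}}\frac{\pi_0f_0\,\pi_1f_1}{\pi_0f_0+\pi_1f_1}.$$
This does not depend on the scale $d$.

**Lemma 9.** *Write $\nu=\nu_{\delta,\theta}$.*

*(i) $\nu(\mathbb R)\le C\delta\sqrt{\log(e/\delta)}\le C\sqrt\delta$, and $\nu(\{|w|\ge L\})\le e^{-L/2}$.*

*(ii) For every interval $J$, $\nu(J)\le C\sqrt{|J|/h}$ and $\nu(J)\le C(|J|/\mathrm{dist}(0,J))^{1/3}$.*

*(iii) If $0\le\delta-\delta'\le xh\delta$ and $|\theta'-\theta|\le x(1+|\theta|)$, then $\|\nu-\nu_{\delta',\theta'}\|\le C\sqrt{\delta\min\{x,1\}}$.*

*Proof.* Standardize the residual so that $f_1(t)=\varphi(t)$ and $f_0(t)=\delta\varphi(\delta t-m)$, where $\varphi$ is the standard normal density. We have $\nu(\mathbb R)\le\int\min\{f_0,f_1\}$. Splitting this integral at $|t|=\sqrt{2\log(1/\delta)}$ proves the first bound in (i).

Next, write
$$\nu(J)=\int_{\{W\in J\}}\psi(W)\sqrt{f_0f_1},\qquad \psi(w)=\frac{\pi_0\pi_1}{\pi_0e^{-w/2}+\pi_1e^{w/2}}\le e^{-|w|/2}.$$
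This proves the second bound in (i).

Put $\rho=1+\delta^2$. Completing the square shows that $\sqrt{f_0f_1}$ is $\alpha$ times the $\mathcal N(\delta m/\rho,\,2/\rho)$ density, where
$$\alpha=\sqrt{2\delta/\rho}\;e^{-m^2/(4\rho)}\le\min\{1,\sqrt{2\delta}\,e^{-m^2/8}\}.$$
Substitute $t=\delta m/\rho+\sqrt{2/\rho}\,Z$ in the first line of (3). This gives
$$\nu(dw)=\alpha\,\psi(w)\,\mathbb P(Q(Z)\in dw),\qquad Q(z)=c_0+c_1z+c_2z^2, \tag{4}$$
with
$$c_0=-\log\delta+\frac{h(1+\delta)m^2}{2\rho^2},\qquad c_1=-(2/\rho)^{3/2}\delta m,\qquad c_2=-\frac{h(1+\delta)}{\rho}.$$
Thus $s=\mathrm{sd}(Q(Z))\asymp h+\delta|m|$.

For (ii), Carbery–Wright gives $\nu(J)\le C\sqrt{|J|/s}$, which implies the first bound. Since $|c_0|\le Ch(\log(e/\delta)+m^2)$, we have $\alpha\,\mathbb E|Q(Z)|\le Cs$. Markov's inequality then gives $\nu(J)\le Cs/\mathrm{dist}(0,J)$. The geometric mean of these two estimates, with weights $2/3$ and $1/3$, is the second bound.

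For (iii), part (i) lets us assume that $x$ is below a small absolute constant. We have $|h'-h|\le xh$, $\log(\delta/\delta')\le2xh$ and $|m'-m|\le Cx(h+|m|)$. Hence
$$|c_2'-c_2|\le Cxh,\qquad |c_1'-c_1|\le Cx\delta(h+|m|),\qquad |c_0'-c_0|\le Cxh(1+m^2).$$
So $\|Q(Z)-Q'(Z)\|_2\le Cx(1+m^2)s$. By Kosov's inequality, the two laws are within distance $C\sqrt{x(1+m^2)}$. Also $|\log(\alpha'/\alpha)|\le Cx(1+m^2)$. By (4),
$$\|\nu-\nu_{\delta',\theta'}\|\le C\alpha\Big[\sqrt{x(1+m^2)}+x(1+m^2)e^{Cx(1+m^2)}\Big]\le C\sqrt{\delta x},$$
where the last step uses $Cx\le1/16$. □

For a set $A$ and distinct $i,j\in A$, define the following, with all quantities computed from $P=P^A$ and with $0/0=0$:
$$o_i=\sum_{k\ne i}P_{ik}^2,\qquad \omega_{ij}=\frac{|P_{ij}|}{\sqrt{o_i\delta_j}},$$
$$\zeta_{ij}^A=\omega_{ij}+\omega_{ji}+|v_i^\top v_j|,\qquad \xi_{ij}^A=\sqrt{\delta_i\delta_j}\,\zeta_{ij}^A .$$
Write $\zeta_{ij}$ and $\xi_{ij}$ for their values at $A=S\cup\{i,j\}$. Let $\nu_i=\nu_{\delta_i,\theta_i}$, computed at $S\cup\{i\}$. Let $\nabla_jF=F|_{M_j=1}-F|_{M_j=0}$.

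**Lemma 10.** *We have $\mathbb E\sum_{i\ne j}\xi_{ij}\le3\pi_1^{-2}N^{3/2}$. Moreover, for $i\ne j$,*
$$|\mathrm{Corr}(t_i,t_j\mid M)|\le C\zeta_{ij},\qquad \|\nabla_j\nu_i\|\,\|\nabla_i\nu_j\|\le C\xi_{ij}.$$

*Proof.* Fix any $A$ and sum over distinct $i,j\in A$. By Cauchy–Schwarz,
$$\sum_{i,j}\sqrt{\delta_i\delta_j}\,\omega_{ij}\le\sum_i\sum_{j\ne i}|P_{ij}|/\sqrt{o_i}\le N^{3/2}.$$
By the arithmetic–geometric mean inequality, symmetry, and $\delta_j\le\sqrt{d_j}$,
$$\sum_{i,j}\sqrt{\delta_i\delta_j}\,|v_i^\top v_j|\le\sum_{i,j}\sqrt{d_j}\,|v_i^\top v_j|\le\sum_i\|Pv_i\|_1\le N^{3/2}.$$
Hence $\sum_{i,j}\xi^A_{ij}\le3N^{3/2}$. Since $\xi_{ij}$ is independent of $(M_i,M_j)$,
$$\pi_1^2\,\mathbb E\sum_{i\ne j}\xi_{ij}=\mathbb E\sum_{i\ne j\in S}\xi_{ij}^S\le3N^{3/2}.$$

Now fix $i\ne j$, and put $A=S\cup\{i,j\}$ and $\zeta=\zeta_{ij}$. In the rest of this proof, unmarked quantities are computed at $A$. A prime marks the quantities for $i$ at $A\setminus j$, and those for $j$ at $A\setminus i$. Candidate $i$ uses the unmarked quantities if $M_j=1$ and the primed ones otherwise.

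By (2), $\delta_i'\le\delta_i$ and $\delta_j'\le\delta_j$. If $\zeta>1/4$, the correlation bound is trivial and the product bound follows from Lemma 9(i). So assume $\zeta\le1/4$.

By (1), $o_i=d_i-\delta_i^2\le\min\{d_i,h_i\delta_i\}$. Equation (2) gives
$$\delta_i-\delta_i'=P_{ij}^2/\delta_j=\omega_{ij}^2o_i\le\zeta^2h_i\delta_i,$$
and
$$v_i'=\frac{v_i-av_j}{\|v_i-av_j\|},\qquad a=\frac{P_{ij}\sqrt{d_j}}{\delta_j\sqrt{d_i}},\qquad |a|\le\omega_{ij}\le\zeta .$$
Since $|v_i^\top v_j|\le\zeta$, the denominator is $1+O(\zeta^2)$. Therefore
$$\|v_i'-v_i\|\le C\zeta,\qquad |\theta_i'-\theta_i|\le C\zeta^2|\theta_i|+C\zeta|\theta_j| .$$
The same holds with $i$ and $j$ exchanged. The first inequality proves the correlation bound.

By symmetry, assume that $\tau=(1+|\theta_j|)/(1+|\theta_i|)\le1$. Lemma 9(iii) applies to $i$ with $x=C(\zeta^2+\zeta\tau)$, and to $j$ with $\tilde x=C\zeta/\tau$. Since $x\min\{\tilde x,1\}\le C\zeta^2$, the product of the two distances is at most $C\sqrt{\delta_i\delta_j}\,\zeta$. □

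Let $U_i=1-M_i-\ell_i$. For a Borel set $\Lambda\subseteq[N]\times\mathbb R$ with sections $\Lambda_i$, put
$$G(\Lambda)=\sum_iU_i\,\mathbb I(W_i\in\Lambda_i),\qquad G^+(\Lambda)=\sum_i|U_i|\,\mathbb I(W_i\in\Lambda_i).$$
With $\chi_i=M_i/\pi_1-(1-M_i)/\pi_0$, the definition of $\nu_i$ gives
$$\mathbb E[G(\Lambda)\mid M]=-\sum_i\chi_i\nu_i(\Lambda_i),\qquad \mathbb E[G^+(\Lambda)\mid M]=\sum_i|\chi_i|\nu_i(\Lambda_i). \tag{5}$$

**Lemma 11.** *For every finite deterministic family of disjoint sets $\Lambda$,*
$$\mathbb E\sum_\Lambda\Big[G(\Lambda)^2+\mathrm{Var}(G^+(\Lambda)\mid M)\Big]\le CN^{3/2}\sqrt{\log N}.$$

*Proof.* We have $\mathbb E[\chi_iF]=\mathbb E[\nabla_iF]$, and $\nu_i$ does not depend on $M_i$. So for $i\ne j$,
$$\mathbb E[\chi_i\chi_j\,\nu_i(\Lambda_i)\nu_j(\Lambda_j)]=\mathbb E[\nabla_j\nu_i(\Lambda_i)\,\nabla_i\nu_j(\Lambda_j)].$$
By (5), disjointness and Lemma 10,
$$\mathbb E\sum_\Lambda\mathbb E[G(\Lambda)\mid M]^2\le CN+\mathbb E\sum_{i\ne j}\|\nabla_j\nu_i\|\,\|\nabla_i\nu_j\|\le CN^{3/2}.$$

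Given $M$, the $i$th summand of $G$ or $G^+$ is a function of $t_i$. Also $\mathbb E[U_i^2\mid M]\le\mathbb E[|U_i|\mid M]\le C\nu_i(\mathbb R)$. Apply Gebelein's inequality and then Cauchy–Schwarz over $\Lambda$. For both $G$ and $G^+$, the sum of the conditional variances is at most
$$N+C\sum_{i\ne j}\min\{\zeta_{ij},1\}\sqrt{\nu_i(\mathbb R)\nu_j(\mathbb R)}.$$
The function $\delta\sqrt{\log(e/\delta)}$ is increasing. We may therefore apply Lemma 9(i) with the larger values of $\delta_i,\delta_j$ computed at $S\cup\{i,j\}$. If both are at least $N^{-2}$, the $(i,j)$ term is at most $C\xi_{ij}\sqrt{\log N}$. Otherwise it is at most $CN^{-1}(\log N)^{1/4}$. Lemma 10 completes the proof. □

*Proof of Proposition 3.* Let $w_q=\log\frac{\pi_0(1-q)}{\pi_1q}>0$, so that $\ell_i\le q$ exactly when $W_i\ge w_q$. Part (a) is Lemma 11 for the single set $[N]\times[w_q,\infty)$.

For the other parts, put $\kappa=e^{-3N}$. Cut $\mathbb R$ at the points $\pm\kappa(1+N^{-3})^k$ for $k=0,1,\dots$, stopping at the first magnitude above $2\log N$. Let $J_0=(-\kappa,\kappa)$. By Lemma 9(i) and (ii), every other resulting interval $J$ has $\nu_i(J)\le C/N$.

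Take as *cells* the sets $[N]\times J$ for $J\ne J_0$, together with the $N$ sets $\{i\}\times J_0$. Order them by decreasing $W$, and within $J_0$ by index. There are $O(N^4)$ cells, and by (5) each has $\mathbb E[G^+\mid M]\le C$.

For each $l\ge0$, group the cells into consecutive runs of length $2^l$. Every initial run of cells is a disjoint union of at most one group from each of $O(\log N)$ levels. Bound the maximum at each level by the square root of the sum of squares, and apply Lemma 11. Treating the centered values of $G^+$ in the same way, we find that
$$\Gamma=\max_{\text{initial runs}}|G|+\max_{\text{cells}}G^+\qquad\text{satisfies}\qquad\|\Gamma\|_2\le C\Xi_N .$$

If $J_0$ is ordered by index, then $\mathcal R$ consists of the candidates in an initial run and some of those in the next cell. Hence $|\Delta|\le\Gamma$, which proves the second statement of (c).

For the unmodified procedure, $|\Delta|\le\Gamma+G^+([N]\times J_0)$. Under the condition in (c), (1) gives $h_i\ge e^{-N}$, so Lemma 9(ii) gives $\nu_i(J_0)\le Ce^{-N}$. By (5) and Lemma 11, the extra term has $L^2$ norm at most $C\Xi_N$. This proves (c).

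For (b), if no selected candidate has its score in $J_0$, or if all such candidates are selected, then $V\le qR+\Gamma$. Otherwise $\mathcal R$ consists of all candidates with $W_i\ge\kappa$ and some with $W_i\in J_0$. The number of false discoveries in the first group is at most its sum of scores plus $\Gamma$. Each candidate in the second group has $\ell_i\ge\pi_0e^{-\kappa}$, so $1\le\ell_i/\pi_0+\kappa$. Therefore
$$V\le\pi_0^{-1}\sum_{i\in\mathcal R}\ell_i+\Gamma+N\kappa\le qR/\pi_0+\Gamma+1.\qquad\square$$

### A.2 Proof of Proposition 5

*Proof.* Let $u=N^{-1/8}+(\|\beta\|^2/N)^{1/4}$. We may assume $u\le1$, since otherwise the bound is trivial. Because $\bar\ell_i$ is a posterior probability, $\mathbb EV\le q\,\mathbb ER$. By Jensen's inequality,
$$\mathrm{FDR}\le\mathbb E\frac{V}{V+\mathbb ET}+\frac{\mathbb E|T-\mathbb ET|}{\mathbb ET}\le q+\frac{\mathbb E|T-\mathbb ET|}{\mathbb ET}.$$
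It suffices to show that $T$ is within $CuN$ of a constant in $L^1$.

*Small residuals.* By (1), the null variance is at least $1$, so $\bar f_{i0}\le1$. Hence $\bar f_{i1}(r)\le e^{w_q}$ wherever $\bar\ell_i(r)>q$. Put
$$F_i=\{r:|r|>u,\ \bar\ell_i(r)>q\},\qquad T'=\sum_{i\in S}\mathbb I(r_i\notin F_i).$$
Then $\mathbb E|T'-T|\le CuN$. The set $F_i$ depends only on $i$ and $x_i$.

*Bias.* Let $\phi_i(\mu,d)$ be the $\mathcal N(\mu,d)$ measure of $F_i$. If $|\mu|\le u/2$, the event $\mu+\sqrt d\,Z\in F_i$ implies $2\sqrt d\,|Z|/u\ge1$. Chebyshev's inequality and differentiation of the Gaussian density then give
$$\phi_i\le4d/u^2,\qquad|\partial_\mu\phi_i|\le2/u,\qquad|\partial_d\phi_i|\le C/u^2. \tag{6}$$
Consequently $|\phi_i(\mu,d)-\phi_i(0,d)|\le2|\mu|/u$ for every $\mu$. Since $\|P^SX\|_{\rm op}\le1$, we have $\sum_{i\in S}|\mu_i|\le\sqrt N\|\beta\|\le u^2N$. Thus $\mathbb E[T'\mid X,M]$ is within $2uN$ of
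$$\Psi=\sum_{i\in S}\big(1-\phi_i(0,d_i)\big).$$

*Noise.* At most $2uN$ members have $|\mu_i|>u/2$. By (6) and Gebelein's inequality, the contribution of the other members to $T'$ has conditional variance at most
$$4u^{-2}\sum_{i,j}\big|[(P^S)^2]_{ij}\big|\le4u^{-2}N^{3/2}\le4u^2N^2 .$$

*Design and membership.* By (2), deleting a member changes $P^S$ by a rank-one matrix of norm at most $1$. It therefore changes $(P^S)^2$ by at most $2$ in trace norm, and the vector $(d_i)_{i\in S}$ by at most $2$ in $\ell_1$. By (6), replacing one of the independent pairs $(x_j,M_j)$ changes $\Psi$ by at most $C/u^2$. The Efron–Stein inequality gives $\mathrm{sd}(\Psi)\le C\sqrt N/u^2\le CuN$. □

### A.3 Proof of Proposition 6

In this proof and the next we specify a positive definite $K$ and a vector $\bar Y$. They are realized by $X=K^{1/2}$ and $\beta=X^{-1}\bar Y$.

*Proof.* We use two orthogonal blocks, which the fit treats separately. Fix $n$ and let $\eta\to0$. Implied constants may depend on $n$ and on the realized noise, whose coordinates are almost surely nonzero.

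The first block has $\lfloor\pi_0(\pi_0-q)n/2\rfloor$ candidates, with $K=\eta^{-1}I$ and $\bar Y=0$. By (3), its members have $\ell_i\to0$ and its non-members have $\ell_i\to1$.

The second block has candidates $1,\dots,n$. Put $k_j=\eta^{4^{n+1-j}}$ and $b_j=\eta^{-2^{-j}}$, and define
$$K_{jj}=k_j,\qquad K_{ij}=K_{ji}=-b_jk_i/k_j\quad(i<j),\qquad \bar Y_j=\eta^2b_j/k_j .$$
For $i<j$ we have $k_i\le k_j^4$, so $K_{ij}^2/(k_ik_j)\le\eta^{-1}k_j\le\eta^3$. Thus this block of $K$ is positive definite for small $\eta$, and its norm tends to zero.

Let $A$ be a subset of the second block, and put $z_j=k_j(P^A\bar Y)_j$ for $j\in A$. Multiply row $j$ of $(I+K_{AA})(P^A\bar Y)_A=\bar Y_A$ by $k_j$. This gives
$$z_j=b_j\Big(\eta^2+\sum_{i\in A,\,i<j}z_i\Big)-k_jz_j+\sum_{i\in A,\,i>j}b_i(k_j/k_i)^2z_i .$$
The last two terms are $O(\eta^4\|z\|_\infty)$. Without them the system is triangular, with solution
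$$z_j^0=\eta^2b_j\prod_{i\in A,\,i<j}(1+b_i).$$
Since $\prod_jb_j\le\eta^{-1}$, the inverse of the triangular system has norm $O(\eta^{-1})$, and $\eta^2\le z_j^0=O(\eta)$. Hence $\|z-z^0\|_\infty=O(\eta^3\|z\|_\infty)=O(\eta^4)$.

Taking $A$ to be candidate $j$ together with the members of the block, we obtain
$$z_j\sim\eta^{2-s_j},\qquad s_j=2^{-j}+\sum_{i<j}M_i2^{-i}.$$
Let $s^\star=\sum_{i\le n}M_i2^{-i}$. Every member has $s_j\le s^\star$, and every non-member has $s_j>s^\star$.

By (1), applied within the block, $h_j\sim k_j=o(z_j)$. Also $d_j\to1$ and $t_j\to\varepsilon_j$, so $m_j\sim z_j\to0$. Both lines of (3) now give
$$W_j=-m_jt_j+O(h_j+m_j^2)=-(\varepsilon_j+o(1))\,\eta^{2-s_j}.$$
All scores in this block therefore tend to $\pi_0$. The smallest of them belong to the non-members with $\varepsilon_j<0$.

Let $n_2$ count those non-members, and let $n_1$ count the members of the first block. As $n\to\infty$, we have $n_2/n\to\pi_0/2$ in probability, while $qn_1/(\pi_0-q)\le q\pi_0n/2$. So with probability tending to one, $n_2>qn_1/(\pi_0-q)+1$.

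On that event, for all small $\eta$, the procedure selects the $n_1$ members and then only non-members. It stops at a value of $V$ with $|V-qn_1/(\pi_0-q)|\le1$. Choose $\eta=\eta_n$ so small that this description fails with additional probability at most $1/n$. Since $n_1$ is of order $N$ with probability tending to one, there are linearly many discoveries and $V/(n_1+V)\to q/\pi_0$. □

### A.4 Proof of Proposition 7

*Proof.* Completing the square in (3) shows that
$$W\le W^\star:=-\log\delta+\frac{h\theta^2}{2(1+\delta)},$$
which corresponds to the minimal attainable level of [9]. For a non-member,
$$W=W^\star-\frac{1-\delta^2}{2\delta^2}\Big(t+\frac{\theta}{1+\delta}\Big)^2. \tag{7}$$

Fix $1<a<e^{w_q}$ and put $b=(a-1)/(2a)$. Let $k\to\infty$, and take $\lceil k^{-1/8}\pi_1^{-k}\rceil$ orthogonal blocks of size $k$. On each block set
$$I+K=a\Big(I-\frac bk\mathbf 1\mathbf 1^\top\Big),\qquad\bar Y=\bar y\,\mathbf 1 .$$
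The eigenvalues of $K$ are $a-1$ and $(a-1)/2$. The absolute cosines within a block equal $1/(2k-1)$.

Suppose that $S\cup\{i\}$ contains $j$ elements of the block of $i$. On those elements, $P=a^{-1}(I+s\mathbf 1\mathbf 1^\top)$ with $s=b/(k-bj)$. With $x=j/k$,
$$\delta_i=\frac{1+s}{a},\qquad\theta_i^2=\frac{\bar y^2}{(1-bx)^2(1+2s+js^2)} .$$
For bounded $\bar y$, it follows that
$$W^\star(x)=\log a+\frac{(a-1)\bar y^2}{2(a+1)(1-bx)^2}+O(1/k),$$
and the derivative of the error in $x\in[0,1]$ is also $O(1/k)$.

Choose $\bar y>0$ so that $W^\star(1)=w_q+k^{-3/2}$. Since $\log a<w_q$, this value converges to a positive limit. So the derivative of $W^\star$ is bounded below by a positive constant, and $W^\star(j/k)\le w_q-c/k$ for every $j<k$. There are two cases.

- If $S\cup\{i\}$ omits part of the block of $i$, then $\ell_i\ge q+c'/k$.
- If $i$ is the only non-member of its block, then $\ell_i\ge q-Ck^{-3/2}$. By (7), $\ell_i\le q$ has conditional probability of order $k^{-3/4}$.

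With probability $1-O(k^{-1/8})$, no block lies entirely in $S$, and these cases are exhaustive. Let $V_0$ count the blocks that have a sole non-member, with score at most $q$. It is binomial with mean of order $k^{-1/8}\cdot k\cdot k^{-3/4}=k^{1/8}$. Hence $V_0\to\infty$ in probability.

With probability tending to one, the sample-level procedure selects exactly these $V_0$ non-members. The dataset-level procedure also selects them. Its constraint $\sum_{i\in\mathcal R}(\ell_i-q)\le0$ permits only $O(k^{-1/2})V_0$ further candidates. For both procedures, $V/R\to1$ in probability. □

### A.5 Proof of Corollary 8

*Proof.* Corollary 4, with $r=cN$, gives the upper bounds in the first column. Propositions 6 and 7 attain $q/\pi_0$ and $1$.

It remains to approach $q$ with the sample-level procedure. Take $\beta=0$ and $I+K=e^{w_q+\eta}I$ with $\eta>0$. The pairs $(M_i,\ell_i)$ are i.i.d., and each candidate is selected with positive probability. Every selected score lies in $[q-\eta,q]$, because $W_i\le w_q+\eta$. By the law of large numbers, there are linearly many discoveries and $V/R\to\mathbb E[\ell_1\mid\ell_1\le q]\ge q-\eta$. Let $\eta\to0$. □
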